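# Robust Learning of Threshold Functions on Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning halfspaces and low-degree polynomial threshold functions from corrupted data when the inputs follow an Ising model of maximum degree $\Delta$ with couplings at most $\beta$. We ask: (a) can a fully polynomial-time learner achieve error nearly linear in the noise rate when the input bits are dependent? (b) how strong may the dependence be? For $(\Delta-1)\tanh\beta<1$, we give a proper learner for degree $d$ that tolerates an $\eta$ fraction of arbitrary corruptions, runs in time $\mathrm{poly}(n^d,1/\eta)$, and has error $\eta^{1-o(1)}$ for every fixed $d$. For $(\Delta-1)\tanh\beta>1$, we show that even weakly learning halfspaces is hard at every constant noise rate. The hardness is unconditional for statistical query algorithms, and holds for all algorithms if learning parity with noise is subexponentially hard. Robust learning therefore has a computational phase transition at the tree uniqueness threshold.

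## 1 INTRODUCTION

Linear programming learns a halfspace from clean examples under any input distribution. A small fraction of corrupted examples changes this: under standard assumptions, no efficient algorithm then beats random guessing in the worst case (Daniely, 2016). It is therefore important to know which input distributions permit efficient robust learning.

Consider first continuous inputs. Homogeneous halfspaces can be learned with error proportional to the noise rate under every isotropic log-concave distribution (Awasthi et al., 2017), so independent coordinates are not needed. Discrete inputs are much less understood. The first fully polynomial algorithm for the uniform distribution on the hypercube is recent (Chandrasekaran et al., 2025), and near-linear error followed in Diakonikolas et al. (2026).

Chandrasekaran et al. (2025) ask whether discrete distributions are inherently harder for supervised learning than continuous ones. We take up this question for dependent inputs, in the standard model of dependent bits: the Ising model on a bounded-degree graph. To our knowledge, no fully polynomial learner with error polynomial in the noise rate was known for this class at any fixed $\beta>0$, even for halfspaces. We answer four questions:

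1. *Does dependence prevent nearly linear error?* No. Throughout the uniqueness regime, error $\eta^{1-o(1)}$ is achievable in fully polynomial time, even if both points and labels are corrupted.
2. *Does the exponent deteriorate with the degree of the target?* No. It is $1-o(1)$ for every fixed degree, and the hypothesis has the same degree bound as the target.
3. *Must the model be known?* Not when only the labels are corrupted.
4. *Can the range of couplings be enlarged?* No. Past the uniqueness threshold, the problem is hard even for halfspaces and a known model.

## 2 SETUP AND REVIEW OF EARLIER RESULTS

An Ising model is a distribution on $\{\pm1\}^n$ of the form
$$\mu(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big).$$
We write $\mu\in\mathcal I(\Delta,\beta,H)$ if $|J_{ij}|\le\beta$, $|h_i|\le H$, and the graph of nonzero couplings has maximum degree at most $\Delta$. The parameters $\Delta\ge3$, $\beta$ and $H$ are constants.

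Let $\phi(x)\in\{\pm1\}^N$ list the multilinear monomials of degree at most $d$, where $d\ge1$. We identify a polynomial $q$ with its coefficient vector, so $q(x)=\langle q,\phi(x)\rangle$. A degree-$d$ *polynomial threshold function* (PTF) is a function $\operatorname{sign}(q(x))$, with $\operatorname{sign}(0)=1$. Halfspaces are the case $d=1$.

**Definition 1 [Corrupted sample].** Draw $m$ independent *clean* examples $(x,f(x))$ with $x\sim\mu$. An adversary inspects them and replaces at most $\eta m$ by arbitrary elements of $\{\pm1\}^n\times\{\pm1\}$. The result is an $\eta$-corrupted sample. The error of a hypothesis $g$ is $\mu(g\ne f)$.

**Definition 2 [Label noise].** Examples $(x,y)$ are independent, with $x\sim\mu$ and an arbitrary conditional law of $y$. The error of $g$ is $\Pr[g(x)\ne y]$, and $\mathrm{opt}$ is the least error of a degree-$d$ PTF.

For Gaussian inputs, the following is known.

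**Theorem 1 (Theorem 1.2 in Diakonikolas et al. (2024), rephrased).** For fixed $d$ and $c>0$, degree-$d$ PTFs under $\mathcal N(0,I_n)$ can be learned from an $\eta$-corrupted sample with error $O(\eta^{1-c})+\epsilon$, in time $n^{O(d)}\mathrm{poly}_{d,c}(1/\epsilon)$.

That learner is improper, and its analysis depends on Gaussian anti-concentration.

**Discrete inputs.** For halfspaces under the uniform distribution, Chandrasekaran et al. (2025) obtain error $\eta^{\Omega(1)}$ in fully polynomial time, and Diakonikolas et al. (2026) obtain $\tilde O(\eta)$. The latter bound is sharper than ours in that special case. For graphical models, Chandrasekaran et al. (2026) construct low-degree approximations of several classes, including halfspaces. Regression on such approximations takes time $n^k$ with $k$ growing as the accuracy improves, so it is not fully polynomial.

## 3 MAIN RESULTS

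We first give the learning guarantee under a mixing condition, which holds up to the uniqueness threshold. We then show hardness beyond it.

### 3.1 Learning under entropy factorization

For $F\ge0$, let $\operatorname{Ent}F=\mathbb E_\mu[F\ln F]-\mathbb E_\mu F\ln\mathbb E_\mu F$. For a vertex set $V$, let $\mathbb E_VF$ be the conditional expectation of $F$ given the spins outside $V$.

**Assumption 1.** $\mu\in\mathcal I(\Delta,\beta,H)$, and there is $C_\star\ge1$ such that, for every partition of the vertices into independent sets $V_1,\dots,V_{\Delta+1}$ and every $F\ge0$,
$$\operatorname{Ent}F\le C_\star\sum_c\big(\operatorname{Ent}F-\operatorname{Ent}\mathbb E_{V_c}F\big).$$

**Remark 1.** If $(\Delta-1)\tanh\beta<1$, every $\mu\in\mathcal I(\Delta,\beta,H)$ satisfies Assumption 1 with $C_\star=C_\star(\Delta,\beta,H)$. The couplings may have mixed signs and the graph may be an expander. This follows from known results, as shown in Appendix D.

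**Theorem 2.** Under Assumption 1, there are $C,\kappa>0$, depending only on $\Delta,\beta,H,C_\star$, and an algorithm with the following guarantee. It receives the parameters of $\mu$, a rate $\eta\in(0,1/2]$, and an $\eta$-corrupted sample of size $\mathrm{poly}(N/\eta)$ from a degree-$d$ PTF. It runs in time $\mathrm{poly}(N/\eta)$. With probability at least $0.99$, it outputs a degree-$d$ PTF with error at most
$$\eta\cdot\exp\big(Cd\,\ln^{1-\kappa}(1/\eta)\big).\tag{1}$$

Appendix B sketches the argument and Appendix C gives the proof.

**Corollary 1.** Let $(\Delta-1)\tanh\beta<1$, and let $\mu\in\mathcal I(\Delta,\beta,H)$ be unknown. Under label noise, degree-$d$ PTFs can be properly learned in time $\mathrm{poly}(N/\epsilon)$, with probability $0.9$, to the error (1) with $\eta=\min\{\mathrm{opt}+\epsilon,1/2\}$ and a larger $C$.

*Proof.* The bound is trivial for $\eta>1/16$. The algorithm of Klivans and Meka (2017) estimates every coupling within $\zeta$ in time $\mathrm{poly}(n/\zeta)$. Set estimates of magnitude at most $\zeta$ to zero, and clip the others to $[-\beta,\beta]$. Each field solves $\mathbb Ex_i=\mathbb E\tanh(h_i+\sum_jJ_{ij}x_j)$. The right side has derivative $\Omega(1)$ in $h_i\in[-H,H]$, so its empirical version gives $h_i$ within $O(\zeta)$.

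For $\zeta$ a small multiple of $\epsilon/n$, we obtain $\mu'\in\mathcal I(\Delta,\beta,H)$ within total variation distance $\epsilon$ of $\mu$. By coupling and a Chernoff bound, the data form a $4\eta$-corrupted sample for $\mu'$ and the optimal PTF, with high probability. Run Theorem 2 with rates $\epsilon,2\epsilon,4\epsilon,\dots$, and select the best output on fresh data. ∎

### 3.2 Hardness beyond the uniqueness threshold

A *statistical query* (SQ) of tolerance $\tau$ returns $\mathbb E\psi(x,y)$ within $\tau$, for a chosen function $|\psi|\le1$ (Kearns, 1998). *Learning parity with noise* (LPN) asks to distinguish uniform examples in $\{0,1\}^r$ labeled by a noisy parity from examples with random labels.

**Theorem 3.** Fix $\Delta\ge3$, $\beta$ with $(\Delta-1)\tanh\beta>1$, $H>0$, and $0<\eta\le1/200$. For every large $r$ there is $\mu\in\mathcal I(\Delta,\beta,H)$ on $n=2^{O(\sqrt r\log r)}$ spins, known to the learner, such that:

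1. For every algorithm making at most $2^{r/3}/4$ statistical queries of tolerance $2^{-r/3}$, there are labels with halfspace error $\mathrm{opt}\le\eta$, and valid query answers, on which its error is at least $1/2-2^{-r/3}$ with probability at least $1/2$.
2. A $\mathrm{poly}(n)$-time algorithm that learns halfspaces under $\mu$ from $\eta$-corrupted samples, to error $0.49$ with probability $0.99$, yields circuits of size $2^{O(\sqrt r\log r)}$ that solve LPN at noise rate $\eta/4$ with constant advantage.

The proof is in Appendix E.

**Remark 2.** The bound $2^{r/3}=n^{\Omega(\sqrt r/\log r)}$ is superpolynomial. The best known running time for LPN at constant noise is $2^{O(r/\log r)}$ (Blum et al., 2003).

## 4 DISCUSSION

Theorem 2 shows that weak dependence between input bits costs at most a subpolynomial factor in the error. Theorem 3 shows that slightly stronger dependence rules out even weak learning. The transition is at $(\Delta-1)\tanh\beta=1$, which is also the threshold for approximate counting in antiferromagnetic models (Weitz, 2006; Sly, 2010; Galanis et al., 2016).

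Several questions remain. We do not treat the critical point, and we do not know whether the factor in (1) can be made polylogarithmic. When points are corrupted, we assume that the model is known. Finally, the exponent of the running time is universal but large.

# Appendix

## A Additional Related Work

1. **Robust learning.** Our trimming step is the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004). Deleting examples that violate a tail bound follows Diakonikolas et al. (2018). The vector (4) gives correctly classified points a small positive weight, like the gradient of the leaky loss in Diakonikolas et al. (2019). Chen, Koehler, Moitra and Yau (2020) use such gradients for proper learning. Classifying a confident region and continuing on the rest appears in Blum et al. (1998) and Diakonikolas et al. (2024).

2. **Low-dimensional restrictions.** Klartag and Regev (2011) use hypercontractivity to show that random subspaces sample sets well. Amireddy et al. (2024) do so for subcubes obtained by hashing coordinates. Chandrasekaran et al. (2026) use samplers to pass from product measures to graphical models. The determinant argument in Lemma 2 is the usual one for eluder dimension (Russo and Van Roy, 2013). Our contribution is to combine these ideas to find heavy-tailed polynomials on small regions of an Ising model, and to bound how often they occur.

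3. **Hardness.** Phase gadgets are due to Sly (2010). Approximating parity by interpolation appears in Aspnes et al. (1994), and Daniely (2016) uses such approximations for agnostic hardness.

## B Proof Sketch

This section is informal. We run the ellipsoid method on the coefficients of the hypothesis. Misclassified examples in a region $R$ give a valid cut, unless the target polynomial has most of its second moment on a tiny part of $R$. A few corruptions there could reverse the cut. We therefore need to find such heavy-tailed polynomials and remove their tails.

We do this with *clouds*: tuples of points, each distributed as $\mu$, that are nearly independent in pairs and whose feature vectors span a space of dimension $D$ independent of $n$. In each cloud we flag at most $D$ points that span the others with small coefficients. An unusually large value of any polynomial tends to fall on a flagged point, so a spectral test on the flagged points detects heavy tails. Clouds also show that tails can be removed only a few times, so half of the region survives.

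## C Proof of Theorem 2

### C.1 Auxiliary lemmas

We use the following consequence of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10), taken with exponent $2/\rho$.

**Fact 1.** Let $U$ consist of independent bits, each taking both values with probability at least $\alpha$. Form $U'$ by independently keeping each bit with probability $\theta$ and resampling it otherwise. If $0<\rho\le1/2$ and $\theta\le\alpha\rho/2$, then $\Pr[U\in A,\,U'\in A]\le\Pr[U\in A]^{2-\rho}$ for every set $A$.

**Lemma 1 (Clouds).** Under Assumption 1 there is a constant $C_1\ge2$ with the following property. For all $0<\rho\le1/2$ and $M\ge2$ there are a random *seed* $s$, random points $x_1,\dots,x_M$, and an integer $D(M)$ with
$$32\le D(M)\le(C_1\rho^{-1}\ln M)^{d\rho^{-C_1}},$$
such that:

(a) Given $s$, all the $x_j$ have the same law $\mu_s$, and $\mathbb E\mu_s=\mu$.

(b) For every nonempty set $A$ and every event $Z$ of positive probability determined by $s$,
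$$\Pr[Z\mid x_j\in A]\cdot\ln\frac1{\Pr[Z]}\le\rho\ln\frac1{\mu(A)}+\ln2.$$

(c) For $j\ne l$ and every $A$, $\Pr[x_j\in A,\,x_l\in A\mid s]\le\mu_s(A)^{2-\rho}$.

(d) There are fixed vectors $v_1,\dots,v_M\in\{0,1\}^{D(M)}$ such that, in every outcome, each polynomial $q$ of degree at most $d$ satisfies $q(x_j)=\langle w,v_j\rangle$ for some $w$ and all $j$.

*Proof.* **The dynamics.** Color the graph greedily with $\Delta+1$ colors. A *round* picks a uniformly random color class and resamples it conditionally on the other spins. By Assumption 1,
$$\frac1{\Delta+1}\sum_c\operatorname{Ent}\mathbb E_{V_c}F\le\Big(1-\frac1{C_\star(\Delta+1)}\Big)\operatorname{Ent}F.\tag{2}$$
Let $\ell=\lceil C_\star(\Delta+1)\ln(1/\rho)\rceil$. The seed consists of a starting point $z\sim\mu$ and independent uniform colors $c_1,\dots,c_\ell$. Let $\mu_s$ be the law after these $\ell$ rounds. Rounds preserve $\mu$, so $\mathbb E\mu_s=\mu$.

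Implement the rounds with independent *coins*, one for each round, vertex, and configuration of that vertex's neighbors. The coin gives the new spin in that situation. Each of its values has probability at least $\alpha=(1+e^{2(\Delta\beta+H)})^{-1}$. Given $s$, each final spin depends on at most $b=\ell\,2^\Delta\Delta^\ell$ coins. For large $C_1$ we have $2b\le\rho^{-C_1}$.

**Coupling $M$ runs.** Let $k$ be the least prime with $k\ge2\lceil\log_2M\rceil/(\alpha\rho)$. Fix distinct univariate polynomials $a_1,\dots,a_M$ over $\mathbb F_k$ of degree less than $\lceil\log_2M\rceil$. Any two agree on at most an $\alpha\rho/2$ fraction of $\mathbb F_k$.

For each coin $e$, independently draw a uniform position $\pi(e)\in\mathbb F_k$ and $k$ independent copies of the coin, indexed by $\mathbb F_k$. Run $j$ uses the common seed and copy $a_j(\pi(e))$ of each coin $e$. Its output is $x_j$. Each run sees independent coins with the correct laws, which proves (a).

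**Proof of (b).** Put $F=\mathbf 1_A/\mu(A)$. Conditioned on $x_j\in A$, the seed has density
$$\mu_s(A)/\mu(A)=(\mathbb E_{V_{c_1}}\cdots\mathbb E_{V_{c_\ell}}F)(z)$$
with respect to its unconditioned law. By $\ell$ applications of (2), the relative entropy is at most $\rho\operatorname{Ent}F=\rho\ln(1/\mu(A))$. Data processing for the indicator of $Z$ gives (b).

**Proof of (c).** Runs $j$ and $l$ share each coin, independently over coins, with a probability $\theta\le\alpha\rho/2$. Otherwise they use independent copies. Fact 1 applies.

**Proof of (d).** Fix all the randomness. A monomial of degree at most $d$, evaluated at $x_j$, is a function of the values of $a_j$ at no more than $bd$ positions. It is thus a linear combination of the indicators that $a_j$ takes $bd$ prescribed values at $bd$ prescribed positions. Let $v_j$ list these $D(M)=k^{2bd}$ indicators. Since $8\le k\le C_1\rho^{-1}\ln M$ for large $C_1$, the bounds on $D(M)$ hold. ∎

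For a nonzero positive semidefinite matrix $W$, let $\operatorname{pdet}W$ be the product of its nonzero eigenvalues. If $W$ has integer entries, then $\operatorname{pdet}W\ge1$, because up to sign it is a nonzero coefficient of the characteristic polynomial.

**Lemma 2 (Chains are short).** Let $0<a\le1$ and $D'=D(\lceil2/a\rceil)$. Let $A_1,\dots,A_k$ have measure at least $a$ each. Let $q_1,\dots,q_k$ have degree at most $d$, with $q_i^2>D'^3$ on $A_i$ and $q_i^2\le1$ on $A_l$ for all $l>i$. Then $k<16a^{-3\rho}D'^3$.

*Proof.* Take a cloud of size $M=\lceil2/a\rceil$, and let $\mu(A)\ge a$. The event $Z=\{\mu_s(A)\ge\mu(A)/2\}$ has $\Pr[Z\mid x_1\in A]\ge1/2$. Lemma 1(b) then gives $\Pr[Z]\ge a^{2\rho}/4$.

Fix $s\in Z$ and put $u=\mu_s(A)$, so that $Mu\ge1$. By Lemma 1(c) and the second moment method, the cloud meets $A$ with conditional probability at least
$$\frac{(Mu)^2}{Mu+M^2u^{2-\rho}}\ge\frac{u^\rho}2\ge\frac{a^\rho}4.$$
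Hence it meets each $A_i$ with probability at least $a^{3\rho}/16$.

Suppose the lemma fails. Then some cloud meets $r=D'^3$ of the sets. By Lemma 1(d), there are $u_1,\dots,u_r\in\{0,1\}^{D'}$ and vectors $w_1,\dots,w_r$ with
$$\langle w_i,u_i\rangle^2>r>\sum_{l>i}\langle w_i,u_l\rangle^2.$$
Let $W_i=\sum_{l\ge i}u_lu_l^\top$. In passing from $W_{i+1}$ to $W_i$, either the rank grows, or $u_i$ lies in the range of $W_{i+1}$ and $u_i^\top W_{i+1}^+u_i>1$. In the second case the pseudo-determinant more than doubles.

The pseudo-determinant stays in $[1,(rD')^{D'}]$, and the rank grows at most $D'$ times. So $r\le D'+4D'^2\log_2D'$. This is less than $D'^3$ for $D'\ge32$, a contradiction. ∎

### C.2 Parameters and samples

Set $L=\ln(1/\eta)$, $\kappa=1/(2C_1)\le1/4$, and $\rho=L^{-\kappa}$. Let $K$ be the least power of two with $\ln K\ge C_0dL^{1-\kappa}$, where $C_0$ is a sufficiently large constant.

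We prove the error bound $K^{32}\eta$, which implies (1). We may assume $K^{32}\eta<1$. Then $\ln K\le L$ and $\rho\le1/C_0$. Also $K\ge8L$, and $K$ exceeds any required constant.

**Claim 1.** If $T\ge K$ and $2\le M'\le(T/\eta)^4$, then $(T/\eta)^\rho\le T^{1/1000}$ and $D(M')\le T^{1/100}$.

*Proof.* The first bound follows from $\eta^{-\rho}\le K^{1/C_0}$ and $\rho\le1/C_0$. For the second, put $u=\ln T\ge C_0L^{3/4}$. Since $\rho^{-C_1}=\sqrt L$,
$$\ln D(M')\le d\sqrt L\,\ln\big(4C_1L(L+u)\big)\le3d\sqrt L\ln u.$$
The function $(\ln u)/u$ is decreasing here, so $\ln D(M')/u\le3d\sqrt L\ln L/\ln K\le12/C_0$. ∎

Set $B=\lceil N/\eta\rceil^8$, $\xi=B^{-2}$, and take $m=B^7$ examples. Note that $\xi\le\eta B^{-3/2}/100$.

Let $M$ be the least power of two with $M\ge\eta^{-2}$, and let $D=D(M)\le K^{1/100}$. The algorithm generates $B^7$ independent clouds of size $M$. This takes polynomial time: by (2) and Pinsker's inequality, $O(\log B)$ rounds from any configuration produce each starting point with negligible total variation error.

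The $P=MB^7\le B^8$ generated points form the *pool*, with empirical measure $\hat\mu$. For a power of two $M'\le M$, the *groups of size $M'$* are the consecutive blocks of $M'$ points within each cloud. For a set $R$, write $\|q\|_R^2=\mathbb E_{\hat\mu}[q^2\mid R]$.

Let $\mathcal R$ be the family of subsets of the cube defined by Boolean formulas with at most $B$ leaves, each leaf a polynomial inequality of degree at most $2d$. By Sauer's lemma there are at most $2^{2N^3}$ possible leaves, so $\ln|\mathcal R|\le B^2$. Apply Hoeffding's inequality to the independent clouds and to the clean examples. With probability at least $0.99$:

- **(G1)** For all $A\in\mathcal R$, both $\hat\mu(A)$ and the fraction of clean examples in $A$ are within $\xi$ of $\mu(A)$.
- **(G2)** For all $A,A'\in\mathcal R$ and all group sizes, consider the fraction of pool points that lie in $A$ and share a group with another point in $A'$. It exceeds its expectation by at most $\xi$.

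The rest of the proof is deterministic and assumes (G1) and (G2).

### C.3 The algorithm

We use three operations on a region $R$.

**Trim.** Let $W$ be the sum of $\phi(x)\phi(x)^\top$ over the pool points in $R$. While some remaining point violates $\phi(x)\phi(x)^\top\preceq(B/P)W$, discard it and update $W$. Then intersect $R$ with $\{x:\phi(x)\phi(x)^\top\preceq(B/P)W\}$.

**Flag.** Let $M_R$ be the least power of two with $M_R\ge8K^2D/\hat\mu(R)$. We will always have $\hat\mu(R)\ge\eta$, so $M_R\le M$. In each group of size $M_R$, the feature vectors of the points in $R$ have rank at most $D$. Flag at most $D$ of these points so that each of the other feature vectors is a combination of the flagged ones, with coefficients in $[-2,2]$. Such a barycentric spanner is computable in polynomial time (Awerbuch and Kleinberg, 2008). The flagged mass is at most $D/M_R\le\hat\mu(R)/(8K^2)$.

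**Peel.** Call $(q,T)$ *heavy* if $\|q\|_R=1$, $T\ge K$ is a power of two, and $\hat\mu(R\cap\{|q|>T\})\ge\eta T^{-3}/4$. Peeling a heavy pair replaces $R$ by $R\cap\{q^2\le T\}$.

Heavy pairs come from the following observation, valid for any finite measure $\lambda$:
$$\int q^2\,d\lambda>K^2\lambda(\{\pm1\}^n)+\frac8K\quad\Longrightarrow\quad\lambda(|q|>T)\ge T^{-3}\ \text{ for some power of two }T\ge K.\tag{3}$$
Otherwise the range $T<|q|\le2T$ would contribute at most $4/T$, and these terms sum to $8/K$.

**Procedure TEST$(p)$.** Let $S$ be the corrupted sample and $E=\{\pm1\}^n$. While $\hat\mu(E)>4\eta$, set $R=E$ and perform the following *stage*.

1. Trim and flag $R$. Suppose some $q$ has $\mathbb E_{\hat\mu}[q^2\mathbf 1_{\rm flagged}\mid R]>\|q\|_R^2/4$. Normalize it to $\|q\|_R=1$. Then (3), applied to the flagged part of $\hat\mu(\cdot\mid R)$, gives a heavy pair. Peel it and repeat Step 1.

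2. Let $R_p=R\cap\{|p|\ge\|p\|_R/2\}$. Let $F$ be the examples of $S$ in $R_p$ that $\operatorname{sign}(p)$ misclassifies. If $|F|\le K^{22}\eta m$, replace $E$ by $E\setminus R_p$ and end the stage.

3. Let $S_R$ be the examples of $S$ in $R$. Suppose some $G\in\{F,S_R\}$ and some $q$ have $\operatorname{avg}_Gq^2>2K^2\|q\|_R^2$. Normalize to $\|q\|_R=1$, which Lemma 3 allows. By (3), there is a power of two $T\ge K$ such that at least $T^{-3}|G|$ examples lie in $A=R\cap\{|q|>T\}$. If $(q,T)$ is heavy, peel it and go to Step 1. Otherwise delete from $S$ all examples in $A$ and go to Step 2.

4. Stop and return
$$g=\operatorname{avg}_F\,y\phi(x)+\frac1{4K}\operatorname{avg}_{S_R}\,y\phi(x).\tag{4}$$

If the while loop ends, TEST accepts $p$. Steps 1 and 3 test positive semidefiniteness, so a violating $q$ is found by linear algebra.

### C.4 Analysis

**Lemma 3.** Trimming adds two leaves to the formula for $R$ and removes $\hat\mu$-mass at most $B^{-1/2}$. Afterwards, $q(x)^2\le B\|q\|_R^2$ for all $q$ and all $x\in R$.

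*Proof.* The new constraint says that $\phi(x)$ lies in the range of $W$ and $\phi(x)^\top W^+\phi(x)\le B/P$. These are two inequalities of degree at most $2d$. Since $W$ only decreases, every discarded point violates the final constraint. The pool points in the new $R$ are therefore exactly the remaining ones. Hence $q(x)^2\le(B/P)\,q^\top Wq\le B\|q\|_R^2$ on $R$.

Each discard either lowers the rank of $W$ or multiplies $\operatorname{pdet}W$ by at most $1-B/P$. As $1\le\operatorname{pdet}W\le(NP)^N$, the discarded mass is at most $N/P+N^2\ln(NP)/B\le B^{-1/2}$. ∎

We will show that there are at most $K^9$ stages, each with at most $\sqrt T$ peels for each value of $T$. Lemma 3 forces $T\le\sqrt B$, so a stage then has at most $4B^{1/4}$ peels. Each stage intersects $E$ with the negation of a conjunction of at most $15B^{1/4}$ leaves. Thus, up to the first moment at which one of these counts is exceeded, all the sets used below belong to $\mathcal R$. We argue up to that moment, and find that it never comes.

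**Lemma 4.** In each stage, each value of $T$ is used in fewer than $\sqrt T$ peels. Throughout the stage, $\hat\mu(R)\ge\hat\mu(E)/2\ge\eta$.

*Proof.* Fix $T$. List the polynomials $q_i$ peeled with this value, with their regions $R_i$, and let $A_i=R_i\cap\{|q_i|>T\}$. By (G1), $\mu(A_i)\ge a:=\eta T^{-3}/8$. The square of $q_i/\sqrt T$ exceeds $T$ on $A_i$ and is at most $1$ on all later regions.

Since $\lceil2/a\rceil\le(T/\eta)^4$, Claim 1 gives $D'^3\le T^{0.03}$ and $a^{-3\rho}\le T^{0.012}$. Lemma 2 bounds the number of peels by $16T^{0.042}<\sqrt T$.

By Chebyshev's inequality, each such peel removes mass at most $\hat\mu(E)/T$. All peels together remove at most $\hat\mu(E)\sum_TT^{-1/2}\le\hat\mu(E)/4$, where the sum is over powers of two $T\ge K$. The trims remove at most $5B^{-1/4}\le\eta\le\hat\mu(E)/4$. ∎

**Lemma 5 (No heavy tails).** Whenever Step 2 is reached, every $q$ satisfies
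$$\hat\mu\big(|q|\ge\|q\|_R/2\ \big|\ R\big)\ge K^{-8}/4.$$

*Proof.* The case $\|q\|_R=0$ is trivial, so let $\|q\|_R=1$. Put $r=\hat\mu(R)\ge\eta$ and $A_t=R\cap\{|q|>t\}$. Let $U(t)$ be the mass of the unflagged pool points in $A_t$.

**Step 1: most large values are flagged.** We show that
$$U(t)\le\tfrac14\hat\mu(A_t)+3rt^{-3}\qquad\text{for all }t\ge K^4.\tag{5}$$
By Lemma 3 we may assume $t\le\sqrt B$, so $\xi\le rt^{-3}$. By (G1) we may also assume $\mu(A_t)>rt^{-3}$.

An unflagged point of $A_t$ shares its group with a flagged point of $A'=A_{t/(2D)}\supseteq A_t$. Chebyshev's inequality and (G1) give $\mu(A')\le u:=5D^2r/t^2$. Let $Z=\{\mu_s(A')>ut^{1/8}\}$, so that $\Pr[Z]\le t^{-1/8}$. By Lemma 1(b) and Claim 1,
$$\Pr[Z\mid x_j\in A_t]\le\frac{8\big(\rho\ln(t^3/\eta)+\ln2\big)}{\ln t}\le\frac14.$$

For a seed outside $Z$, apply Lemma 1(c). The probability that $x_j$ and another point of its group both lie in $A'$ is at most
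$$M_R\,(ut^{1/8})^{2-\rho}\le\frac{16K^2D}r\cdot\frac{25D^4r^2}{t^4}\cdot t^{1/4}\cdot t^{1/500}\le rt^{-3}.$$
Here we used $u\ge\eta/t^2$, Claim 1, $K^2\le t^{1/2}$, and $D^5\le t^{1/80}$. By (G2), $U(t)\le\mu(A_t)/4+rt^{-3}+\xi$. Together with (G1), this gives (5).

**Step 2: large values carry little of the second moment.** Let $X=\mathbb E_{\hat\mu}[q^2\mathbf 1_{|q|>K^4}\mid R]$. By (5), unflagged points contribute
$$\frac1r\Big(K^8U(K^4)+\int_{K^4}^\infty2t\,U(t)\,dt\Big)\le\frac X4+9K^{-4}.$$
Flagged points contribute at most $1/4$, because the test on flagged points was passed. Therefore $X\le1/2$.

Values $|q|<1/2$ contribute at most $1/4$ to $\|q\|_R^2$. So the range $1/2\le|q|\le K^4$ contributes at least $1/4$, and has conditional mass at least $K^{-8}/4$. ∎

By Lemmas 4 and 5, each completed stage multiplies $\hat\mu(E)$ by at most $1-K^{-8}/8$. There are thus at most $8K^8L\le K^9$ stages. Every deletion shrinks $S$, so TEST runs in polynomial time.

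**Lemma 6.** Let $f$ be the target, and let $\mathcal C=\{p':f(x)p'(x)>0\text{ for all }x\}$. If TEST accepts $p$, then $\operatorname{sign}(p)$ has error at most $K^{32}\eta$. If it returns $g$, then $\langle g,p\rangle\le0<\langle g,p'\rangle$ for all $p'\in\mathcal C$.

*Proof.* **Deletions.** A deletion removes at least $\eta T^{-3}m$ examples. The pair $(q,T)$ is not heavy, so by (G1) at most $(\eta T^{-3}/4+2\xi)m$ of them are clean. This is less than half. Hence at most $\eta m$ clean examples are ever deleted, and $S$ always contains all but $2\eta m$ of the clean examples.

**Acceptance.** The removed sets $R_p$ and the final set $E$ partition the cube. A misclassified clean example is missing from the final $S$, or was counted in $F$ when some stage ended, or lies in the final $E$. By (G1), the error is at most
$$2\eta+K^9K^{22}\eta+4\eta+3\xi\le K^{32}\eta.$$

**The cut excludes $p$.** On $F$ we have $yp(x)\le-\|p\|_R/2$. Step 3 was passed, so $\operatorname{avg}_{S_R}|p|\le\sqrt2K\|p\|_R$. Hence $\langle g,p\rangle\le(-1/2+\sqrt2/4)\|p\|_R\le0$.

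**The cut keeps $\mathcal C$.** Take $p'\in\mathcal C$, scaled so that $\|p'\|_R=1$. Clean examples have $yp'(x)>0$. Corrupted examples form at most a $K^{-22}$ fraction of both $F$ and $S_R$. By Cauchy–Schwarz and Step 3, their total contribution to $\langle g,p'\rangle$ is at least $-3K^{-10}$.

Let $r=\hat\mu(R)$. Since $K^{22}\eta<|S_R|/m\le r+2\eta$, we have $r\ge K^{21}\eta$ and $|S_R|\le2rm$. By Lemma 5 and (G1), the number of clean examples in $S_R$ with $|p'|\ge1/2$ is at least
$$(rK^{-8}/4-2\xi-2\eta)m\ge rK^{-8}m/8.$$
Consequently,
$$\langle g,p'\rangle\ge\frac1{4K}\cdot\frac{K^{-8}}{32}-3K^{-10}>0.\qquad∎$$

**Completing the proof of Theorem 2.** The polyhedron $\{p':f(x)p'(x)\ge1\text{ for all }x\}$ is nonempty. It has a vertex, because the vectors $\phi(x)$ span $\mathbb R^N$. By Cramer's rule, this vertex has coordinates of magnitude at most $N!$. The ball of radius $1/(2\sqrt N)$ around it lies in $\mathcal C$.

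Run the ellipsoid method from the ball of radius $\sqrt N\,N!+1$ about the origin, calling TEST at each center. By Lemma 6, no cut removes a point of $\mathcal C$. The volume bound therefore forces TEST to accept within $\mathrm{poly}(N)$ calls. The accepted polynomial has error at most $K^{32}\eta$. ∎

## D Proof of Remark 1

Define the influence $\Psi(i,j)=\mu(x_j=1\mid x_i=1)-\mu(x_j=1\mid x_i=-1)$. Blanca et al. (2022) prove that spectral independence and marginal boundedness imply block factorization of entropy on bounded-degree graphs. We need this special case.

**Fact 2.** Let $\mu\in\mathcal I(\Delta,\beta,H)$. Suppose $\sum_{j\ne i}|\Psi(i,j)|\le\Lambda$ for every unconditioned vertex $i$, under every conditioning on a set of spins. Then Assumption 1 holds with $C_\star=C_\star(\Delta,\beta,H,\Lambda)$.

We bound the influences as in Weitz (2006) and Chen, Liu and Vigoda (2020). Conditioning only deletes vertices and changes fields, so it suffices to treat arbitrary fields. Let $\lambda_i=\operatorname{arctanh}\mathbb Ex_i$. Then $\Psi(i,j)=\partial\lambda_i/\partial h_j$, and $\partial\lambda_i/\partial h_i=1$.

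Delete $i$, and switch the field it induces on each neighbor $u$ from $-J_{iu}$ to $J_{iu}$, one neighbor at a time. Telescoping the ratios of partition functions gives
$$\lambda_i=h_i+\sum_{u\sim i}\operatorname{arctanh}\big(\tanh J_{iu}\,\tanh\lambda_u'\big).$$
Each $\lambda'_u$ is computed in a model without $i$, whose fields are shifted by constants. Each summand has derivative at most $\tanh\beta$ in absolute value with respect to $\lambda'_u$.

By induction on the number of vertices, $|\Psi(i,j)|$ is at most the sum of $(\tanh\beta)^{\rm length}$ over self-avoiding walks from $i$ to $j$. We may therefore take $\Lambda=\Delta\tanh\beta/(1-(\Delta-1)\tanh\beta)$. ∎

## E Proof of Theorem 3

### E.1 The construction

We use the gadget of Sly (2010) and Galanis et al. (2016), in the balanced form of Cai et al. (2016).

**Fact 3.** Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. There is $\gamma\in(0,1)$ such that, for all $t$ and $\varepsilon>0$, the following exist:

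- a bipartite graph of maximum degree $\Delta$ on $\mathrm{poly}(t/\varepsilon)$ vertices;
- $t$ *terminal* vertices of degree at most $\Delta-1$;
- an efficiently computable *phase* $Y\in\{\pm1\}$ of the configuration.

Under the Ising model with all couplings $-\beta$ and no fields, for all $y$ and $\sigma$,
$$\Pr[Y=y,\ \text{terminals}=\sigma]=(1\pm\varepsilon)\,\frac12\prod_{i=1}^t\frac{1+\gamma y\sigma_i}2.$$

**Step 1: a logical model.** Let $k=2\lceil\sqrt{r\ln(1/\eta)}\rceil$. Introduce a bit $w_U=(1+Y_U)/2$ for each nonempty $U\subseteq[r]$ with $|U|\le k$. There are $G=r^{O(k)}$ such bits. Call $Y$ *valid* if $w_U=\prod_{i\in U}z_i$ for some $z\in\{0,1\}^r$ and all $U$, and write $Y=Y(z)$.

For bits $a,b,c$, the penalty $ab-2(a+b)c+3c$ vanishes if $c=ab$ and is at least $1$ otherwise (Rosenberg, 1975). Let $\Pi(Y)$ be the sum of these penalties for the constraints $w_U=w_{U\setminus\{\max U\}}\,w_{\{\max U\}}$, over $|U|\ge2$. Put $\Gamma=G+\ln(100/\eta)$.

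The law proportional to $e^{-\Gamma\Pi(Y)}$ gives equal mass to all valid $Y$, and total mass at most $\eta/100$ to the rest. Up to an additive constant,
$$-\Gamma\Pi(Y)=\sum_{\{U,V\}}A_{UV}Y_UY_V+\sum_UA_UY_U,\qquad|A_{UV}|,|A_U|=O(\Gamma G).$$

**Step 2: a physical model.** Let $t=r^{C'k}$ for a large constant $C'$, and let $\varepsilon=\eta/(1000G)$. For each $U$, take a gadget with $(G+1)t$ terminals and phase $Y_U$. Use disjoint sets of terminals as follows:

- For each pair $U,V$, match $t$ terminals of the two gadgets by edges of coupling $J$, where $t\operatorname{arctanh}(\gamma^2\tanh J)=A_{UV}$.
- In gadget $U$, give $t$ terminals the field $h$, where $t\operatorname{arctanh}(\gamma\tanh h)=A_U$.
- Leave $t$ *readout* terminals of each gadget untouched.

The added parameters are $O(\Gamma G/t)$, so the resulting model $\mu$ lies in $\mathcal I(\Delta,\beta,H)$. It has $n=r^{O(k)}=2^{O(\sqrt r\log r)}$ spins. Let $\Phi$ be the sum of the added terms in its exponent.

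Define the *ideal law* of phases and terminals by starting with uniform phases and conditionally independent terminals of mean $\gamma Y_U$, and then tilting by $e^\Phi$. By Fact 3, the law of phases and terminals under $\mu$ is pointwise within a factor $1\pm\eta/100$ of the ideal law.

Before tilting, an added edge satisfies
$$\mathbb E[e^{J\sigma\sigma'}\mid Y]=\cosh J\,(1+\gamma^2Y_UY_V\tanh J)\propto\exp\big(Y_UY_V\operatorname{arctanh}(\gamma^2\tanh J)\big).$$
Fields are analogous. So the ideal law of $Y$ is the law of Step 1, and
$$\mu(Y=Y(z))=(1\pm\eta/20)\,2^{-r}\quad\text{for all }z.\tag{6}$$

**Step 3: parities are close to halfspaces.** For $I\subseteq[r]$, let $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$. Choose $k+1$ consecutive integers containing all integers within $k/2$ of $|I|/2$. Let $P_I$ be the polynomial of degree at most $k$ that equals $(-1)^l$ at each of these integers $l$. By Hoeffding's inequality, $P_I(\sum_{i\in I}z_i)=\chi_I(z)$ for all but a $2\eta^2\le\eta/100$ fraction of $z$.

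For valid $Y$, write $P_I(\sum_{i\in I}z_i)=c_0+\sum_Uc_Uw_U$. Lagrange's formula and Möbius inversion give $\sum_U|c_U|=r^{O(k)}$. Let $\bar\sigma_U$ be the average readout spin of gadget $U$, and define the halfspace
$$f_I(x)=\operatorname{sign}\Big(c_0+\sum_Uc_U\frac{1+\bar\sigma_U/\gamma}2\Big).$$
Under the ideal law, given $Y$, the argument has mean $c_0+\sum_Uc_Uw_U$ and variance $r^{O(k)}/t\le\eta/100$. Chebyshev's inequality and the comparison with the ideal law give
$$\Pr_\mu\big[Y=Y(z)\text{ for some }z,\text{ and }f_I(x)=\chi_I(z)\big]\ge1-\eta/4.\tag{7}$$

### E.2 Proof of part 1

For each $I$, define labels by $\mathbb E[y\mid x]=0$ if $Y$ is invalid, and
$$\mathbb E[y\mid x]=\frac{(1-\eta/20)\,\chi_I(z)}{2^r\mu(Y=Y(z))}\quad\text{if }Y=Y(z).$$
By (6), the last expression has magnitude in $[1-\eta/10,1]$. By (7), $f_I$ has error at most $\eta$.

For a query $\psi$, let $\bar\psi(z)=\tfrac12\mathbb E[\psi(x,1)-\psi(x,-1)\mid Y=Y(z)]\in[-1,1]$. The mean of $\psi$ under these labels differs from its mean under uniformly random labels by $(1-\eta/20)\,\mathbb E_z[\chi_I\bar\psi]$. By Parseval's identity, this exceeds $2^{-r/3}$ in magnitude for at most $2^{2r/3}$ sets $I$.

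Fix the algorithm's randomness, and answer all queries as if the labels were random. Count the correlation of its output with $y$ as one more query. For at least half of the sets $I$, all answers are valid and the output has error at least $1/2-2^{-r/3}$. Averaging over the algorithm's randomness gives a single such $I$ with probability at least $1/2$. ∎

### E.3 Proof of part 2

Define $\mu'$ by drawing a uniform $z$, and then sampling each isolated gadget independently, conditioned on the phase prescribed by $Y(z)$. Flipping one side of a gadget makes it ferromagnetic with no field. It can therefore be sampled in polynomial time with negligible error (Randall and Wilson, 1999), and its phase can be imposed by rejection.

We claim that $\mu'$ is within total variation distance $\eta/10$ of $\mu$. The two laws agree conditionally on phases and terminals, so it suffices to compare these. In the ideal law, conditionally on $Y$, the tilt by $e^\Phi$ has $\chi^2$-divergence at most
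$$\exp\Big(O\Big(\sum J^2+\sum h^2\Big)\Big)-1=O(\Gamma^2G^4/t)\le(\eta/100)^2,$$
where the sums run over the added parameters. The ideal law of $Y$ is within $\eta/100$ of the uniform law on valid phases. The approximation in Fact 3 costs at most $\eta/100$ for each of $\mu$ and $\mu'$. This proves the claim.

Hard-wire $\mu$, to polynomially many bits, into a circuit. Convert each LPN example $(z,y)$ into $(x,y)$ by the sampling procedure above. Suppose $y$ is $\chi_I(z)$ with noise rate $\eta/4$. By (7) and the claim, $(x,y)$ is within total variation distance $0.6\eta$ of a clean example for $\mu$ and $f_I$. By coupling and Markov's inequality, the converted sample is $\eta$-corrupted with probability at least $0.4$.

With probability above $1/3$, the learner therefore outputs a hypothesis whose error on fresh converted examples is at most $0.49+0.6\eta\le0.493$. If the labels are random, every hypothesis has error $1/2$. Estimating this error distinguishes the two cases with constant advantage. The circuit has size $\mathrm{poly}(n)=2^{O(\sqrt r\log r)}$. ∎
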